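# Sparse Hopsets in $O(1/\epsilon)$ Congested Clique Rounds for Weighted Graphs with Few Edges or Few Weight Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized Congested Clique algorithm for hopsets in undirected graphs with polynomially bounded positive integer weights. For $0<\epsilon\le1$ and any integer $1\le k\le\lceil\log\log n\rceil$, it computes a $(\beta,\epsilon)$-hopset with $O(n^{1+1/(2^{k+1}-2)})$ edges and hopbound $\beta=O(k/\epsilon)^k$. For fixed $k$, this hopbound is asymptotically optimal at this size.

The algorithm takes $O(1/\epsilon)$ rounds if the average degree is at most $2^{\log^{1-\delta}n}$ for a fixed $\delta>0$. It also takes $O(1/\epsilon)$ rounds, at any density, if the weights lie in $O(1)$ intervals of the form $[2^j,2^{j+1})$. Without either assumption it takes $O(1/\epsilon+\log\log\log n)$ rounds. The sparse hopsets of Nazari (OPODIS 2019) have polylogarithmic hopbound, take polylogarithmically many rounds, and have a size bound that is larger by a logarithmic factor. Our main tool is a constant-round construction of sparse covers for neighborhoods of fewer than $\sqrt n$ nodes.

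## 1 Introduction

The Congested Clique consists of $n$ nodes that communicate in synchronous rounds. In a round, every pair of nodes may exchange $O(\log n)$ bits. The input is a graph $G$ on these nodes, and each node initially knows its incident edges.

Many shortest path algorithms in this model start by building a *hopset* [Coh00]. A $(\beta,\epsilon)$-hopset is a set of weighted edges that shortens no distance when added to $G$, and after whose addition every distance is approximated within a factor $1+\epsilon$ by a path of at most $\beta$ edges. Its size determines the extra storage, and its *hopbound* $\beta$ determines the number of Bellman–Ford steps in a later query.

The tradeoff between these quantities is well understood for fixed $k$. Huang and Pettie [HP19] showed that the emulator of Thorup and Zwick [TZ06] gives hopsets of size $O(n^{1+1/(2^{k+1}-1)})$ and hopbound $O(k/\epsilon)^k$. Elkin and Neiman [EN19] independently obtained a similar result. Abboud, Bodwin and Pettie [ABP18] proved that worst-case size $n^{1+1/(2^k-1)-\Omega(1)}$ forces $\beta=\Omega_k(\epsilon^{-k})$.

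In the Congested Clique, the constructions of Elkin and Neiman [EN16, EN19] need polynomially many rounds to reach constant hopbound. Censor-Hillel, Dory, Korhonen and Leitersdorf [CDKL19] obtained polylogarithmic hopbound in $O(\log^2n/\epsilon)$ rounds, with $\tilde O(n^{3/2})$ edges. Nazari [Naz19] obtained sparse hopsets with polylogarithmic hopbound in polylogarithmically many rounds. That is the theorem we improve.

Later algorithms for related problems are faster. For unweighted graphs, Dory and Parter [DP20] compute $(1+\epsilon)$-approximate multi-source distances in $\mathrm{poly}(\log\log n)$ rounds, using hopsets that serve only nearby pairs. Dory and Matar [DM24] give results of this kind in the Massively Parallel Computation (MPC) model. For weighted graphs, Bui, Chandra, Chang, Dory and Leitersdorf [BCC+24] compute an $O(1)$-approximation of all-pairs shortest paths (APSP) in $O(\log\log\log n)$ rounds. Their algorithm has since been derandomized [CDMV26] and adapted to MPC [CQ26]. In $O(1)$ rounds it gives a $\log^\delta n$-approximation for any fixed $\delta>0$, and they ask whether a constant approximation is possible in constant rounds.

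### 1.1 Our contribution

**Hopsets.** Let $G$ have $m$ edges, with integer weights in $[1,W]$ and $W\le n^{O(1)}$. Let $\tau\ge1$ be any number with $m\le n^{1+1/\tau}$. Let $\chi$ be the number of *weight classes*, that is, intervals $[2^j,2^{j+1})$ that contain an edge weight. Define

$$\Lambda=\min\left\{\chi,\ \log\left(2+\frac{\log\min\{W,\log n\}}{\log(2\tau)}\right)\right\}.$$

**Theorem 1.** *Let $G$ be an undirected graph with polynomially bounded positive integer weights. For $0<\epsilon\le1$ and any integer $1\le k\le\lceil\log\log n\rceil$, a $(\beta,\epsilon)$-hopset of size $O(n^{1+1/(2^{k+1}-2)})$ with $\beta=O(k/\epsilon)^k$ can be computed with high probability in $O(1/\epsilon+\Lambda)$ rounds of the Congested Clique. In particular, the number of rounds is*

1. *$O(1/\epsilon)$ if $m\le n\cdot2^{\log^{1-\delta}n}$ for a fixed $\delta>0$;*
2. *$O(1/\epsilon)$ if $G$ has $O(1)$ weight classes;*
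3. *$O(1/\epsilon+\log\log\log n)$ in all cases.*

Item 1 is the case $\tau=\log^\delta n$. The table compares Theorem 1 with the main theorem of [Naz19]. We set the sparsity parameter of that theorem to $2^k-1$, since these are the values at which its Huang–Pettie subroutine gives distinct tradeoffs. Here $k\ge2$ and $\nu=1/(2^{k+1}-2)$.

| | Size | Hopbound $\beta$ | Rounds |
|---|---|---|---|
| [Naz19] | $O(n^{1+\nu}\log n+n\log^2n)$ | $O\big(\frac{\log^2n}{\epsilon}(\frac{k\log n}{\epsilon})^{k-1}\big)$ | $O(\beta\log^2n)$ |
| Theorem 1, items 1 and 2 | $O(n^{1+\nu})$ | $O(k/\epsilon)^k$ | $O(1/\epsilon)$ |
| Theorem 1, item 3 | $O(n^{1+\nu})$ | $O(k/\epsilon)^k$ | $O(1/\epsilon+\log\log\log n)$ |

Since $\nu<1/(2^k-1)$, the lower bound of [ABP18] shows that our hopbound is optimal up to a factor depending only on $k$. The size is slightly above the centralized bound of [HP19]. The round complexity does not depend on $k$, so it also applies at $k=\lceil\log\log n\rceil$, where the hopset has $O(n)$ edges.

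**Corollary 2.** *For the graphs of Theorem 1, with high probability, $(1+\epsilon)$-approximate distances from $O(\sqrt n)$ sources can be computed in $O(1/\epsilon+\Lambda)$ rounds, and $O(1)$-approximate APSP in $O(\Lambda)$ rounds.*

This answers the question of [BCC+24] for the weighted graphs in items 1 and 2. We do not obtain a constant number of rounds for dense graphs with many weight classes.

**Neighborhood covers.** Suppose that each node holds a tree of radius at most $\ell$ with fewer than $\sqrt n$ nodes. Theorem 8 merges these trees in $O(1)$ rounds into clusters of diameter $O(y\ell)$ with $\tilde O(n^{1+1/y})$ nodes in total, for a parameter $y$. The number of rounds depends neither on $y$ nor on the hop depth of the trees.

### 1.2 Overview of techniques

**Neighborhood covers.** If the trees have about $D$ nodes each, we contract them around $\tilde O(n/D)$ random centers. One node receives a $1/D$ sample of the trees' contents and computes an Awerbuch–Peleg cover of the sample. This cover has a short description, so a union bound shows that it misses little of the unsampled data. Contraction by size classes and clustering on a sample appear in constant-round spanner algorithms [DFKL21, FHO22]. The union bound is the Occam's razor argument of [BEHW87].

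**Growing neighborhoods.** The main task is for each node to learn its ball up to a constant fraction of the radius at which the ball reaches $\sqrt n$ nodes. Suppose that balls of radius $r$ are known. A path of length $xr$ consists of at most $2x$ steps, each a known short path or a single edge. We cover all possible steps by small graphs, called *pieces*, of total size $\tilde O(n^{1+1/(50x)})$. We then pack the pieces into so few groups that every sequence of $2x$ groups can be assigned its own machine. One of these machines sees the whole path.

Using stars as pieces loses a factor $O(x)$, and improves an approximation ratio $a$ to $O(\sqrt a)$ on any graph. Bui et al. [BCC+24] obtained such a square-root step through skeleton graphs. They also assign tuples of edge sets to machines, an idea that goes back to [DLP12].

The advantage of covers is that the pieces need not be stars. If $G$ is sparse, we can keep the actual edges of each cluster. If the edges are light compared with $r$, we can keep an emulator of each cluster. In both cases the ratio drops to $O(1)$ in a single step.

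**Hopset construction.** The balls contain all the distances needed for the lower levels of a Thorup–Zwick hierarchy. The top level is a set of $O(\sqrt n)$ pivots. We approximate the distances between pivots with $O(1/\epsilon)$ Bellman–Ford steps, treating all distance scales together.

## 2 Models and Notation

A *word* has $O(\log n)$ bits, and in each round every node may send one word to every other node. We call a node a *machine* when it works on data assigned to it. Logarithms are to base two, $\tilde O$ hides factors $\log^{O(1)}n$, and $n$ is sufficiently large. With high probability (w.h.p.) means with probability at least $1-n^{-c}$ for any desired constant $c$. We write $c_0$ for a sufficiently large constant.

The graph $G=(V,E,w)$ need not be connected. We write $d(u,v)$ for its distances and $B(u,r)=\{v:d(u,v)\le r\}$. By convention, $B(u,\infty)$ is the component of $u$. The *weak diameter* of a subgraph is the largest distance in $G$ between two of its nodes.

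A weighted edge set $H$ is a $(\beta,\epsilon)$-hopset if each edge $uv\in H$ has weight at least $d(u,v)$, and each connected pair $u,v$ is joined in $G\cup H$ by a path with at most $\beta$ edges and length at most $(1+\epsilon)d(u,v)$. Each output edge must be known to its endpoints.

Throughout, $K=\lceil\sqrt n\rceil$. A *scale* is a number $2^j\le h_{\max}$ with $j\in\mathbb Z$, where $h_{\max}$ is the least power of two that is at least $nW$. There are $O(\log n)$ scales $h\ge1$. All nodes learn $m$, $W$ and the weight classes in $O(1)$ rounds.

## 3 Algorithmic Tools

**Routing and sorting.** We use Lenzen's routing and sorting algorithms and their standard consequences.

**Lemma 3** ([Len13, GSZ11]). *Suppose that every node holds $O(n)$ records of $O(1)$ words. Each of the following takes $O(1)$ rounds:*

- *delivering the records, if every node is the destination of $O(n)$ of them;*
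- *sorting the records, and computing prefix sums, or sums and minima by key;*
- *letting every node look up $O(n)$ records by key, even if many nodes request the same record.*

**An initial approximation.**

**Lemma 4** ([CZ22]; see also [CDMV26]). *In $O(1)$ rounds, w.h.p., every node $u$ can learn estimates $\tilde d(u,v)$ for all $v$, with $d(u,v)\le\tilde d(u,v)\le O(\log n)\,d(u,v)$.*

**Sequential covers.**

**Lemma 5** ([AP90]). *Let $F$ be an unweighted graph on at most $n$ nodes and let $y\ge1$ be an integer. In polynomial time one can compute a family of node sets, called* regions*, such that every region has diameter $O(y)$ in $F$, every closed neighborhood is contained in some region, and every node lies in $O(yn^{1/y})$ regions.*

**Splitting a path.**

**Observation 6.** *Let $t$ be a positive integer. A path of length at most $tr$ can be split into at most $t$ segments of length at most $r$, with consecutive segments joined by single edges. A segment may consist of one node.*

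*Proof.* Repeatedly take the longest prefix of length at most $r$, and then the next edge. Each such pair has length more than $r$, so there are at most $t-1$ joining edges. ∎

**Emulators.** The next lemma is used only in local computation. It is a form of a result of Elkin, Gitlitz and Neiman [EGN22] on the construction of [TZ06]. We include a proof.

**Lemma 7.** *Let $F$ be a graph on $N$ nodes with positive weights at most $w_F$, and let $y\ge2$. There is a weighted graph $F'$ on the same nodes, with $O(N^{1+1/y}\log y)$ edges, such that $d_F\le d_{F'}\le10\,d_F+O(y^4)\,w_F$.*

*Proof.* Let $j=\lceil\log y\rceil$. Sample $V(F)=P_0\supseteq\dots\supseteq P_j$, independently for each node, with $\Pr[v\in P_i]=q_i=N^{-(2^i-1)/2^j}$. Put $P_{j+1}=\emptyset$. For each $i$, join every $v$ to a nearest node $\pi_i(v)\in P_i$ in its component, if there is one. Also join every $v\in P_i$ to all nodes of $P_i$ at distance less than $d_F(v,P_{i+1})$. Each edge is weighted by its distance in $F$.

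For $i<j$, the expected number of edges of the second kind is at most $Nq_i^2/q_{i+1}\le N^{1+1/y}$. For $i=j$ it is at most $(Nq_j)^2\le N$. Hence some outcome has the stated size.

Now follow a shortest path. At the current node $v$, take the least $i$ with $d_F(v,P_{i+1})>10^{i+1}w_F$, and put $\Delta=10^iw_F$. Then $d_F(v,P_i)\le\Delta$. Move to the first node $v'$ at distance at least $\Delta$ from $v$, or to the end of the path if there is none. We have $d_F(v,v')\le2\Delta$ and $d_F(v',P_i)\le3\Delta$, so

$$d_F(\pi_i(v),\pi_i(v'))\le6\Delta<d_F(\pi_i(v),P_{i+1}).$$

Thus $\pi_i(v)$ and $\pi_i(v')$ are equal or adjacent in $F'$, and $d_{F'}(v,v')\le10\Delta$. Every move except the last advances by at least $\Delta$. The last costs at most $10^{j+1}w_F=O(y^4)w_F$. ∎

## 4 Neighborhood covers using sampling

**Theorem 8.** *There is a constant $C_0\ge1$ with the following property. Let $\ell>0$, and let $y$ be a positive integer with $y=O(\log n)$. Suppose that each node $u$ of a set $U\subseteq V$ holds a tree $T(u)\subseteq G$ that contains $u$ and has fewer than $K$ nodes, all in $B(u,\ell)$. In $O(1)$ rounds, w.h.p., we can partition $U$ into* kernels *$Q$ so that the* clusters *$G_Q=\bigcup_{u\in Q}T(u)$ have weak diameter at most $C_0y\ell$ and satisfy*

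$$\sum_Q|V(G_Q)|=\tilde O(n^{1+1/y}),\qquad\sum_Q|E(G_Q)|=\tilde O\big((n+m)\,n^{1/y}\big).$$

*Polylogarithmically many instances can be solved together in $O(1)$ rounds.*

*Proof.* Split $U$ into $O(\log n)$ classes by tree size, and treat each class as a separate instance. We may thus assume that $D\le|V(T(u))|<2D$ for all $u\in U$, where $1\le D<K$.

*Contraction.* Make each node a *center* independently with probability $\min\{1,c_0\ln n/D\}$. W.h.p. the set $Z$ of centers has size $O(n\log n/D)$ and meets every tree. Fix such a set $Z$, and let $c(u)$ be the center of least identifier in $T(u)$.

An *item* is a node or an edge of $G$. An *incidence* is a pair $(u,e)$ in which $e$ is an item of $T(u)$. There are at most $4nD$ incidences. For each item $e$ that occurs in some tree, let $u_e$ be the least node whose tree contains it, and put $\phi(e)=c(u_e)$. For every incidence $(u,e)$, the trees $T(u)$ and $T(u_e)$ share a node, so

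$$d(c(u),\phi(e))\le4\ell.\tag{1}$$

*Covering a sample.* Sample each incidence independently with probability $1/D$. W.h.p. $O(n)$ incidences are sampled. One machine receives $Z$ and builds the unweighted graph $F$ on $Z$ that has an edge $\{c(u),\phi(e)\}$ for each sampled $(u,e)$. It applies Lemma 5 to $F$. For each $z\in Z$ it chooses a region $\mathrm{home}(z)$ containing the closed neighborhood of $z$. The kernels are the nonempty sets

$$Q_R=\{u\in U:\mathrm{home}(c(u))=R\}.$$

*Diameter.* By (1), the centers in a region $R$ are at pairwise distance $O(y\ell)$ in $G$. Every node of $G_{Q_R}$ is within distance $2\ell$ of one of them.

*Size.* Call an incidence $(u,e)$ *missed* if $\phi(e)\notin\mathrm{home}(c(u))$. By construction, no sampled incidence is missed.

The regions and the map $\mathrm{home}$ can be encoded by a string of $b=O(|Z|\,yn^{1/y}\log n)$ bits, where $b$ does not depend on the sample. Since $c$ and $\phi$ are already fixed, each such string determines a set of missed incidences. If this set has more than $D(b+c_0\ln n)$ members, the sample avoids it with probability at most $e^{-b}n^{-c_0}$. Take a union bound over the $2^b$ strings. W.h.p., the cover actually computed misses at most

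$$D(b+c_0\ln n)=\tilde O(n^{1+1/y})$$

incidences.

Suppose that an item $e$ belongs to $G_{Q_R}$. Then either $\phi(e)\in R$, or some incidence $(u,e)$ with $u\in Q_R$ is missed. For each $e$, the first case occurs for $O(yn^{1/y})$ regions. In the second case, distinct pairs $(e,R)$ give distinct missed incidences. Summing over the $n$ nodes, and separately over the $m$ edges, gives the two bounds.

*Implementation.* An instance involves $O(nK)$ records. The values $c(u)$, $\phi(e)$ and $\mathrm{home}(c(u))$ are obtained by the lookups and minima of Lemma 3. Polylogarithmically many instances fit within the limits of that lemma when each uses a different machine for its sample. ∎

## 5 Growing neighborhoods

**Definition 9.** Let $a\ge1$. An *$a$-view at scale $h$* gives each node $u$ a set $Y_h(u)$ of one of two kinds:

- *complete:* $|Y_h(u)|<K$, $Y_h(u)=B(u,h)$, and $u$ knows a shortest path tree of this ball;
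- *full:* $|Y_h(u)|=K$ and $Y_h(u)\subseteq B(u,ah)$.

In a *raw* $a$-view, a set with fewer than $K$ nodes is only required to contain $B(u,h)$.

At scales below $1$, the sets $\{u\}$ form a $1$-view. Our goal is an $O(1)$-view at every scale. The next lemma uses local exploration as in [BCC+24].

**Lemma 10.** *Raw views at any set of scales $h\ge1$ can be turned into views with the same ratios in $O(1)$ rounds. Moreover, $O(\log n)$-views at all scales can be computed w.h.p. in $O(1)$ rounds.*

*Proof.* Each node $u$ takes the largest scale $h$, if any, at which its set has fewer than $K$ nodes. It looks up the subgraph induced by this set, which takes $O(K^2)=O(n)$ words. A shortest path from $u$ to a node of $B(u,h)$ stays in that ball. So $u$ can compute complete sets at all scales up to $h$. Its sets at larger scales are already full.

For the second claim, let $a=O(\log n)$ be the ratio in Lemma 4. The sets $\{v:\tilde d(u,v)\le ah\}$, truncated to at most $K$ nodes, form raw $a$-views. ∎

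The following lemma is the main step of the algorithm.

**Lemma 11.** *There is a constant $C$ with the following property. Let $h\ge1$ be a scale, and let $x$ be a power of two with $2\le x\le4\sqrt{\log n}$. Given an $a$-view at scale $h/x$, we can compute an $(a/x+Cx)$-view at scale $h$, w.h.p., in $O(1)$ rounds. The ratio improves to $a/x+C$ if either*

*(i) $m\le n^{1+1/(100x)}$, or*

*(ii) no edge has weight in $(h/x^5,h]$.*

*This can be done for all scales $h\ge1$ together, each with its own $x$.*

*Proof.* Put $r=h/x$ and $y=100x$. We first choose a set of *blocked* nodes and a collection of *pieces*. A piece is a weighted graph on a subset of $V$ in which every edge $uv$ has weight at least $d(u,v)$. The following properties will hold with $\sigma=O(x)$ in general, and with $\sigma=O(1)$ under (i) or (ii).

- **(P1)** Each blocked node $v$ knows a *witness*: a set of $K$ nodes in $B(v,ar+\sigma h)$.
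- **(P2)** Each piece has $O(n/x)$ edges, and the pieces have $\tilde O(n^{1+2/y})$ edges in total.
- **(P3)** Let $v$ be unblocked and let $v'\neq v$. Suppose that $d(v,v')\le r$, or that $vv'$ is an edge of weight $d(v,v')\le h$. Then some piece contains a path from $v$ to $v'$ of length at most $\sigma\max\{r,d(v,v')\}$.

*Blocked nodes.* Block $v$ if $Y_r(v)$ is full, or if $v$ has at least $K-1$ incident edges of weight at most $h$. These nodes have witnesses within distance $ar$ and $h$, respectively.

For every other node $v$, let $T_r(v)$ be its shortest path tree of $B(v,r)$. For $\ell=2r,4r,\dots,h$, let $T_\ell(v)$ be the star of its incident edges of weight at most $\ell$. All these trees have fewer than $K$ nodes.

In the general case, apply Theorem 8 to the trees $T_\ell(v)$ at each *level* $\ell=r,2r,\dots,h$. Under (i) or (ii), apply it only at level $r$. Whenever a cluster $G_Q$ has at least $K$ nodes, block all nodes of $Q$ and give them $K$ nodes of $G_Q$ as a witness. This witness lies within distance $C_0yh$ in the general case, and within distance $C_0yr=100C_0h$ under (i) or (ii).

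Call the remaining clusters *small*. At each level used, the tree of an unblocked node lies in a small cluster.

*Pieces in the general case.* For each small cluster at level $\ell$, take a star on its nodes in which every edge has weight $C_0y\ell$. Theorem 8 gives (P2).

If $d(v,v')\le r$, the star for the cluster of $v$ at level $r$ joins $v$ to $v'$ with length at most $2C_0yr$. If $vv'$ is an edge of weight in $(r,h]$, take the least level $\ell\ge w(v,v')$. The star at that level gives length at most $2C_0y\ell\le4C_0y\,w(v,v')$. So (P1) and (P3) hold with $\sigma=4C_0y$.

*Pieces under (i).* Make each edge of $G$ a piece. Also split the kernel of each small cluster into at most $x$ parts of at most $\lceil K/x\rceil$ nodes. For each part, take the union of its trees as a piece. Such a piece has at most $K\lceil K/x\rceil=O(n/x)$ edges. By (i) and Theorem 8, the total number of edges is at most

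$$m+x\sum_Q|E(G_Q)|=\tilde O(n^{1+2/y}).$$

The distances in (P3) are preserved exactly, so $\sigma=100C_0$ suffices.

*Pieces under (ii).* A small cluster has $O(n)$ edges, and all clusters together have $O(nK)$ edges. Distribute the small clusters among the machines so that each cluster is held by one machine and each machine holds $O(n)$ words. Replace each cluster locally by its emulator from Lemma 7. These emulators are the pieces. The bound on $\sum_Q|V(G_Q)|$ gives (P2).

By (ii), every edge of weight at most $h$ has weight at most $r/x^4$. Hence every pair in (P3) has $d(v,v')\le r$, and this distance is attained in the cluster of $v$. Its emulator contains a path of length at most $10r+O(y^4)\,r/x^4=O(r)$. So a constant $\sigma\ge100C_0$ suffices.

*Enumeration.* The rest of the proof is common to the three cases. Using prefix sums and (P2), pack the pieces into $g=\tilde O(n^{2/y})$ *groups* of $O(n/x)$ edges each. The number of sequences of $2x$ groups is

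$$g^{2x}\le n^{4x/y}\cdot2^{O(x\log\log n)}=n^{0.04+o(1)}\le n^{0.1}.$$

Split $V$ into at most $K$ batches of at most $K$ nodes. Assign a separate machine to each pair consisting of a sequence and a batch. The machine looks up the groups in its sequence, which take $O(n)$ words, and forms their union as a graph on $V$. For each $u$ in its batch, it finds the nodes at distance at most $3\sigma h$ from $u$ in this graph. It reports them to $u$, truncating the report to $K$ nodes if necessary.

Over all scales this uses $O(n^{0.1}K\log n)\le n$ machines. Each machine sends $O(K^2)$ words, and each node receives $O(n^{0.1}K\log n)$ words of reports. So Lemma 3 applies.

Let $R(u)$ be the union of the reports to $u$. Then $u\in R(u)\subseteq B(u,3\sigma h)$. Node $u$ chooses $Y_h(u)$ as follows.

1. If $|R(u)|\ge K$, it takes any $K$ nodes of $R(u)$.
2. Otherwise, if $R(u)$ contains a blocked node, it looks up and takes the witness of one such node.
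3. Otherwise, it takes $R(u)$.

*Correctness.* In the first two cases, (P1) shows that $Y_h(u)$ consists of $K$ nodes within distance $ar+4\sigma h=(a/x+4\sigma)h$ of $u$.

In the third case no report was truncated. We claim that $B(u,h)\subseteq R(u)$. Take a shortest path from $u$ of length at most $h=xr$. Observation 6 gives nodes $u=v_0,v_1,\dots,v_s$ along it, ending at its last node, such that $s\le2x$ and each pair $v_{i-1},v_i$ is of one of the two kinds in (P3).

Suppose that $v_0,\dots,v_{j-1}\in R(u)$. These nodes are unblocked. By (P3), the union of at most $2x$ pieces contains a walk from $u$ to $v_j$ of length at most

$$\sigma\sum_{i=1}^j\max\{r,d(v_{i-1},v_i)\}\le\sigma(2xr+h)=3\sigma h.$$

Some machine responsible for $u$ holds all these pieces, so $v_j\in R(u)$. The claim follows by induction.

We have therefore obtained a raw $(a/x+4\sigma)$-view, and Lemma 10 turns it into a view. ∎

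We apply the general form of Lemma 11 until the ratio is small enough for (i) or (ii) to remove it. Fix a constant $C_1\ge6400C$ such that the initial views of Lemma 10 have ratio at most $C_1\log n$. We keep these views throughout.

**Lemma 12.** *Let $h_0\ge1$ be a scale, let $\Phi\ge1$, and put $M=\min\{\Phi,\log n\}$. Let $\mathcal H$ be the set of scales $h\ge h_0$ for which no edge has weight in $(\Phi h_0,h]$. Given $C_1$-views at all scales below $h_0$, we can compute $C_1$-views at all scales in $\mathcal H$, w.h.p., in $O(\log(2+\log M/\log(2\tau)))$ rounds.*

*Proof.* Every scale smaller than a member of $\mathcal H$ is in $\mathcal H$ or is below $h_0$. For $h\in\mathcal H$, put

$$\mu(h)=\min\{h/h_0,\sqrt{\log n}\},\qquad z_i(h)=\mu(h)^{2^{-i}}.$$

These values are at least $1$ and nondecreasing in $h$.

In phase $i=0,1,\dots$, apply Lemma 11 to every $h\in\mathcal H$, taking $x$ to be the power of two in $[2z_i(h),4z_i(h))$. We claim that this yields a $C_1z_i(h)$-view at scale $h$. It suffices to show that the view available at scale $h/x$ has ratio at most $C_1z_i(h)^2$, because the new ratio is then at most $(C_1/2+4C)z_i(h)\le C_1z_i(h)$.

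For $i\ge1$, this follows from the preceding phase or from the given views below $h_0$. For $i=0$ there are two cases. If $\mu(h)=h/h_0$, then $h/x<h_0$ and we use a given view. Otherwise $z_0(h)^2=\log n$, and we use an initial view.

Stop after phase $i^*$, where $i^*\ge4$ is the least integer with $2^{i^*}\ge4\log M/\log(2\tau)$. Write $z=z_{i^*}(h)$, and apply Lemma 11 once more with $x\in[2z,4z)$. The view at scale $h/x$ now has ratio $a\le C_1z$, so $a/x\le C_1/2$. We show that (i) holds, or (ii) holds, or $x<3200$.

- Suppose that $h<\Phi^2h_0$. Then $\mu(h)\le M^2$, so $z\le\sqrt{2\tau}$ and $x^2<32\tau$. If $100x\le\tau$, then (i) holds. Otherwise $x^2<3200x$.
- Suppose that $h\ge\Phi^2h_0$. Since $i^*\ge4$, we have $h/(\Phi h_0)\ge\sqrt{h/h_0}\ge z^8>(x/4)^8$. If $x^5\le h/(\Phi h_0)$, then (ii) holds by the definition of $\mathcal H$. Otherwise $x^3<4^8$.

In every case the final ratio is at most $C_1/2+3200C\le C_1$. We have used $i^*+2$ phases of $O(1)$ rounds each. ∎

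**Corollary 13.** *W.h.p., $C_1$-views at all scales can be computed in $O(\Lambda)$ rounds.*

*Proof.* One option is to apply Lemma 12 once, with $h_0=1$ and $\Phi=W$.

The other option goes through the weight classes $[2^j,2^{j+1})$ in increasing order. At scales below the first class, all balls are single nodes. For each class, apply Lemma 12 with $h_0=2^j$ and $\Phi=2$. This takes $O(1)$ rounds and handles every scale below the next class, or every remaining scale if the class is the last. The total is $O(\chi)$ rounds. We use the faster option. ∎

## 6 Congested Clique Hopset Construction

Compute the views of Corollary 13. Let $\rho(u)\ge1/2$ be the largest scale at which the set of $u$ is complete, except that we put $\rho(u)=\infty$ if this scale is $h_{\max}$. Write $B(u)=B(u,\rho(u))$. Then $|B(u)|<K$, and $u$ knows its exact distance to every node of $B(u)$.

**Lemma 14.** *There is a constant $A\ge2$ such that in $O(1)$ rounds, w.h.p., all nodes learn a set $S$ of size $O(\sqrt n)$, and each $u$ with $\rho(u)<\infty$ learns a* pivot *$p(u)\in S$ with $d(u,p(u))\le A\rho(u)$.*

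*Proof.* Put $\alpha=2C_1$. If $\rho(u)<\infty$, then $X(u)=Y_{2\rho(u)}(u)$ consists of $K$ nodes in $B(u,\alpha\rho(u))$.

Sample each node into a set $S_0$ with probability $\theta=c_0\ln n/K$. W.h.p., $|S_0|\le2\theta n$ and $\theta K/2\le|X(u)\cap S_0|\le2\theta K$ for all such $u$. Each $s\in S_0$ with $\rho(s)<\infty$ makes $\rho(s)$ and $X(s)\cap S_0$ known to all nodes. This is $O(\sqrt n\log^2n)$ words in total.

Scan these nodes $s$ in nondecreasing order of $\rho(s)$, breaking ties by identifier. Put $s$ in $S$ if $X(s)\cap S_0$ is disjoint from $X(s')\cap S_0$ for every $s'$ already in $S$. By disjointness, $|S|\le4n/K$.

Given $u$, choose $s\in X(u)\cap S_0$. The ball $B(s,2\alpha\rho(u))$ contains the $K$ nodes of $X(u)$, so $\rho(s)<2\alpha\rho(u)$. There is an $s'\in S$, possibly $s$ itself, with $\rho(s')\le\rho(s)$ and $X(s)\cap X(s')\cap S_0\ne\emptyset$. Node $u$ finds such an $s'$ locally and sets $p(u)=s'$. Then

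$$d(u,s')\le\alpha\rho(u)+2\alpha\rho(s)\le(\alpha+4\alpha^2)\rho(u).\qquad∎$$

Crossing a ball and then one more edge is the step used in the skeleton graphs of [BCC+24]. To obtain stretch $1+\epsilon$, we visit a pivot only once in every $\Theta(1/\epsilon)$ such steps.

**Lemma 15.** *Let $S'\supseteq S$ have size $O(\sqrt n)$. In $O(1/\epsilon)$ rounds, every node $v$ can learn estimates $\hat d(s,v)$ for all $s\in S'$, with $d(s,v)\le\hat d(s,v)\le(1+\epsilon)d(s,v)$.*

*Proof.* Obtain $G^+$ from $G$ by joining each $u$ to every $v\in B(u)$ with weight $d(u,v)$, and to its pivot, if it has one, with weight $A\rho(u)$. No distance decreases. Put $L=\lceil2A/\epsilon\rceil$.

Fix a shortest path from $s\in S'$ to $v$, and let $u_0=s$. As long as $v\notin B(u_i)$, let $u_{i+1}$ be the first later node of the path that is outside $B(u_i)$. This *jump* has length more than $\rho(u_i)$, and it is realized exactly by at most two edges of $G^+$. Once $v\in B(u_i)$, at most one more edge reaches $v$.

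Divide the jumps into consecutive blocks of $L$, leaving fewer than $L$ at the end. In each block, take the jump whose starting node $u_i$ has the least $\rho(u_i)$, and insert a detour from $u_i$ to $p(u_i)$ and back. The detour has length at most $2A\rho(u_i)$, while the block has length at least $L\rho(u_i)$. The resulting walk therefore has length at most $(1+\epsilon)d(s,v)$. Cutting it at these pivots gives subwalks that each start in $S'$ and have at most $4L$ edges.

Run $4L$ Bellman–Ford steps in $G^+$ from all nodes of $S'$. Each step takes $O(1)$ rounds, as in [CDKL19]. Indeed, split $V$ into $\lfloor\sqrt n\rfloor$ sets of size $O(\sqrt n)$, and assign a machine to each ordered pair $(I,J)$ of them. The machine looks up the edges between $I$ and $J$ and the current estimates for $S'\times J$. It sends the resulting candidates for $S'\times I$ to the nodes of $I$. All loads are $O(n)$.

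Finally, every node looks up the $O(n)$ estimates for $S'\times S'$. Node $v$ computes shortest paths in the graph formed by these estimates and its own estimates for $S'\times\{v\}$. The walk above shows that the results are within a factor $1+\epsilon$. ∎

The hopset is a Thorup–Zwick hierarchy, restricted to the balls $B(u)$, with $S$ as its top level. The sampling probabilities and the analysis are adapted from Huang and Pettie [HP19]. Put

$$\nu=\frac1{2^{k+1}-2},\qquad q_i=n^{-(2^i-1)\nu}\cdot2^{-2^i-i+1}\quad(0\le i<k).$$

**Algorithm 1: a $(\beta,\epsilon)$-hopset $H$ of size $O(n^{1+\nu})$.**

1. Compute the balls $B(u)$, the set $S$ and the pivots, by Corollary 13 and Lemma 14.
2. Sample $V=V_0\supseteq\dots\supseteq V_{k-1}$, independently for each node, with $\Pr[v\in V_i]=q_i$. Put $U_i=V_i\cup S$ for $i<k$, and $U_k=S$.
3. For each $0\le i<k$ and each $u\in U_i\setminus U_{i+1}$:
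   - If $B(u)$ meets $U_{i+1}$, set $\rho_i(u)=d(u,U_{i+1})$, and join $u$ to a nearest node of $U_{i+1}$ with weight $\rho_i(u)$.
   - Otherwise set $\rho_i(u)=\rho(u)$. If this is finite, join $u$ to $p(u)$ with weight $A\rho(u)$.
   - In both cases, add a *bunch edge* of weight $d(u,v)$ to every other $v\in U_i$ with $d(u,v)<\rho_i(u)$.
4. Apply Lemma 15 to $S$ with error $\epsilon/4$. Join each connected pair $s,s'\in S$ with weight $\hat d(s,s')$.

The next three paragraphs prove Theorem 1.

**Hopbound and stretch.** No edge of $H$ has weight below the distance between its endpoints. Step 3 ensures the following for every $i<k$ and all distinct connected $u,v\in U_i$:

> (∗) Either $H$ contains the edge $uv$ with weight $d(u,v)$, or $u$ reaches $U_{i+1}$ using at most one edge of $H$, of weight at most $A\,d(u,v)$.

Put $t=\lceil16Ak/\epsilon\rceil$, $\gamma_i=8Ai/t$ and $\beta_i=2(t+1)^i-1$. Then $\gamma_k\le\epsilon/2$ and $\beta_i=(t+1)\beta_{i-1}+t$.

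**Lemma 16.** *Let $0\le i<k$, and let $u,v$ be at distance $d<\infty$. Then $G\cup H$ contains a path of at most $\beta_i$ edges that either*

*(a) joins $u$ to $v$ and has length at most $(1+\gamma_i)d$, or*

*(b) joins $u$ to $U_{i+1}$ and has length at most $2Ad$.*

*Proof.* We may assume that $u\ne v$. The case $i=0$ follows from (∗).

For $i\ge1$, use Observation 6 to split a shortest path into at most $t$ segments of length at most $d/t$. If every segment satisfies (a) at level $i-1$, concatenating their paths and the joining edges gives (a).

Otherwise, let $u_1$ be the start of the first segment that fails (a), and let $v_1$ be the end of the last such segment. Condition (a) is symmetric, so (b) holds from both $u_1$ and $v_1$. They therefore reach nodes $u',v'\in U_i$, respectively, by paths with at most $\beta_{i-1}$ edges and length at most $2Ad/t$. In particular,

$$d(u',v')\le d(u_1,v_1)+4Ad/t.$$

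Suppose that $u'=v'$, or that $H$ contains $u'v'$ with weight $d(u',v')$. Follow the paths of the good segments to $u_1$, pass through $u'$ and $v'$ to $v_1$, and follow the paths of the remaining segments. The number of edges is at most $(t-1)\beta_{i-1}+(t-1)+2\beta_{i-1}+1=\beta_i$. The length is at most $(1+\gamma_{i-1})d+8Ad/t=(1+\gamma_i)d$. This gives (a).

In the remaining case, (∗) lets us continue from $u'$ to $U_{i+1}$. The path from $u$ has at most $\beta_i$ edges and length at most

$$(1+\gamma_{i-1})\,d(u,u_1)+\frac{2Ad}t+A\Big(d(u_1,v_1)+\frac{4Ad}t\Big)\le Ad+\frac{6A^2d}t\le2Ad.$$

This gives (b). ∎

Carry out the induction step once more, with $i=k$. Now $u',v'\in S$, so they are equal or are joined in Step 4 with weight at most $(1+\epsilon/4)d(u',v')$. Hence every connected pair at distance $d$ has a path with at most $\beta_k=O(k/\epsilon)^k$ edges and length at most

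$$(1+\epsilon/4)(1+\epsilon/2)\,d\le(1+\epsilon)d.$$

**Size.** Fix the outcome of Step 1. Step 4 adds $O(n)$ edges. A node that acts at level $i$ of Step 3 lies in $V_i$. So the edges of that step other than bunch edges number at most $\sum_inq_i=O(n)$ in expectation.

The bunch edges of $u$ at level $i$ lead to nodes of $V_i\cap B(u)$ that are closer to $u$ than every node of $V_{i+1}\cap B(u)$. For $i<k-1$, condition on $V_i$ and scan $V_i\cap B(u)$ by distance from $u$. Each node belongs to $V_{i+1}$ independently with probability $q_{i+1}/q_i$, so $u$ has at most $q_i/q_{i+1}$ bunch edges in expectation. The expected number at level $i$ is thus at most

$$nq_i^2/q_{i+1}=2^{2-i}\,n^{1+\nu}.$$

At level $k-1$ it is at most $nKq_{k-1}^2=O(n^{1+\nu})$, because $\sqrt n=n^{(2^k-1)\nu}$. Summing gives $\mathbb E|H|=O(n^{1+\nu})$.

To obtain this bound w.h.p., draw $O(\log n)$ independent hierarchies in Step 2. Count the edges that each would produce, and keep the one with the fewest. By Markov's inequality, each count is at most twice its expectation with probability at least $1/2$.

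**Round complexity.** Step 1 takes $O(\Lambda)$ rounds. For Steps 2 and 3, node $u$ looks up the levels of the nodes of $B(u)$ in all the hierarchies, which takes $O(K\log n)$ words. It then computes its edges locally. Summing the counts and notifying the other endpoints takes $O(1)$ rounds. Step 4 takes $O(1/\epsilon)$ rounds. The algorithm makes polylogarithmically many calls to randomized subroutines, each with fresh randomness, so w.h.p. all of them succeed. This proves Theorem 1. ∎

**Application to distance queries.** For the first part of Corollary 2, perform Step 1 and apply Lemma 15 to the union of $S$ and the sources.

For APSP, apply Lemma 15 to $S$ with $\epsilon=1$. Node $u$ already knows $d(u,v)$ for $v\in B(u)$, and this covers its whole component if $\rho(u)=\infty$. Otherwise $u$ announces $p(u)$, and each $v\notin B(u)$ replies with $\hat d(p(u),v)$. Since $d(u,v)>\rho(u)$,

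$$d(u,v)\le A\rho(u)+\hat d(p(u),v)\le(3A+2)\,d(u,v).$$

This proves Corollary 2. ∎
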